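# Counting the Minimizers Behind Local Rademacher Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Rademacher averages of a class of classifiers can be estimated by minimizing a weighted empirical error with randomly switched labels, for varying values of a Lagrange multiplier. We ask how often the minimizer changes. For classes of fixed VC dimension that fit a sample of size $n$, the worst-case expected number of changes is of order $(\log n)^{5/3}$. The method also shows that a random planar projection of a $0/1$ polytope with $N$ vertices has $O(\log N)$ vertices on average.

## 1 Introduction

This article is about the family of optimization problems from which data-dependent local averages are computed. Let $T\subset\{0,1\}^n$ be the set of loss vectors of a class of classifiers on a sample, and let $|f|$ be the number of errors of $f\in T$. Bartlett, Bousquet and Mendelson [1, Section 6.3] propose to replace the constraint on $|f|$ in a local average by a penalty. Up to a change of parameter, this leads to

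$$h(\lambda)=\max_{f\in T}\big(\langle\xi,f\rangle-\lambda|f|\big),\qquad\lambda>0,\tag{1}$$

where $\xi$ is a vector of independent Rademacher variables. They observe that (1) has to be solved for various values of $\lambda$, and leave the cost of doing so open. The reduction is developed further in [2], and the mean of $h(\lambda)$ has since been studied as an offset complexity [12, 19].

We ask how many of these problems are really different. The function $h$ is piecewise linear. If it has $M$ breakpoints, then $M+1$ classifiers, and no fewer, solve (1) for all $\lambda>0$.

For thresholds on a line and continuous multipliers, $\mathbb EM$ is of order $\log n$, by Sparre Andersen's theorem on the concave majorant of a random walk [17]. For general classes, the bounds we know of are polynomial in $n$. Integrality gives $O(n^{2/3})$ for signs [11], and smoothed analysis gives $O(n^2)$ for continuous multipliers [4].

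We show that the count is polylogarithmic for every VC class, and we find the exponent. The main case is the proper one, $0\in T$, as in the data-dependent bound of [1]. Over classes of VC dimension at most $V$, the largest value of $\mathbb EM$ is as follows.

- For Rademacher variables, in the proper case, it is of order $(\log n)^{5/3}$ for each fixed $V\ge1$.
- For Gaussian variables, in the proper case, it is $V\log^{5/3}(en/V)$ up to absolute constants, for all $1\le V\le n$.
- For Gaussian variables, without the assumption $0\in T$, it is $V\log^2(en/V)$ up to absolute constants.

For Rademacher variables we do not determine the dependence on $V$: the upper bound has a factor $V^{5/3}$ and the lower bound a factor $V$.

We give two applications. First, the fixed point of the local Gaussian averages controls the number of minimizers. Second, a random planar projection of a $0/1$ polytope with $N$ vertices has $O(\log N)$ vertices on average, in any dimension. For thresholds this is Baxter's theorem on planar random walks [3]. Black and Criado [5] proved the bound $O(n)$ for $0/1$ polytopes in $\mathbb R^n$, and $O(k^{3/2})$ for the polytope of $k\times k$ doubly stochastic matrices. The latter now becomes $O(k\log k)$.

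Section 2 fixes the notation, and Section 3 relates (1) to the local averages of the star hull. Section 4 collects three probabilistic estimates. The upper bounds are proved in Section 5 for Gaussian variables and in Section 6 for Rademacher variables. Section 7 contains the lower bounds.

## 2 Definitions and Notation

The vector $\xi\in\mathbb R^n$ is either a Rademacher vector $\sigma$ or a standard Gaussian vector $g$. We write $M_\sigma$ and $M_g$ for the corresponding numbers of breakpoints. The $\ell_1$ norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive absolute constants.

Throughout, $T$ has $N$ elements and VC dimension at most $V$, where $1\le V\le n$. Put

$$L=\log(en/V),\qquad D=2VL.$$

Sauer's lemma gives $\log(eN)\le D$.

The *value* of $f$ at $\lambda$ is $\langle\xi,f\rangle-\lambda|f|$. Fix an ordering of $T$, and let $f_\lambda$ be the first element of largest value.

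Let $\Psi$ be the least concave majorant of the points $z_f=(|f|,\langle\xi,f\rangle)$. An *edge* is a maximal linear piece of $\Psi$ with positive slope, and its *width* is its horizontal length. The slopes of the edges are the breakpoints of $h$, so there are $M$ edges. The *vertices* are the $M+1$ points $z_f$ that have the largest value on an open interval of positive $\lambda$.

We shall use the fact that the cube has no obtuse angles:

$$\langle f-f',f-u\rangle\ge0\qquad\text{for all }f,f',u\in\{0,1\}^n.\tag{2}$$

## 3 Local Averages and the Concave Majorant

Problem (1) is a weighted empirical minimization: the $i$th example has weight $|\lambda-\xi_i|$, and its label is switched when $\xi_i>\lambda$. The method of Eisner and Severance [7] finds all the edges exactly with $O(M+1)$ such minimizations.

Since $T$ is not convex, penalization reveals only the concave majorant of the local suprema. After passing to the star hull, as is done in [1], very little is lost. Assume that $0\in T$ and set

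$$F(r)=\sup_{f\in\mathrm{star}(T,0),\ \|f\|^2\le nr}\langle\xi,f\rangle=\max_{f\in T}\frac{\langle\xi,f\rangle}{1\vee\sqrt{|f|/(nr)}}.$$

Thus $\mathbb EF(r)/n$ is the one-sided empirical local average of the star hull.

**Lemma 1.** *If $0\in T$, then for every $\xi$ and every $r>0$,*

$$F(r)\le\max_k\frac{\Psi(k)}{1\vee\sqrt{k/(nr)}}\le\frac54F(r).$$

*Proof.* The first inequality is clear. Let $\vartheta(u)=1+u/4$ for $u\le4$ and $\vartheta(u)=\sqrt u$ for $u\ge4$. This function is concave and lies between $1\vee\sqrt u$ and $\frac54(1\vee\sqrt u)$. The concave function $k\mapsto F(r)\vartheta(k/(nr))$ dominates all the points $z_f$, hence it dominates $\Psi$. □

So the $M+1$ vertices determine the local supremum at all radii within a factor $5/4$. A geometric grid of values of $\lambda$ would also give an approximation. Our subject is the size of the exact solution.

## 4 Concentration Results

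**Lemma 2.** *If $U$ is a set of $k$ vectors of norm at most $1$ and $\mathbb P(A)>0$, then*

$$\mathbb E\Big[\max_{u\in U}\langle\xi,u\rangle_+^2\ \Big|\ A\Big]\le2\log\frac{ek}{\mathbb P(A)}.$$

*Proof.* The conditional probability that the maximum exceeds $t$ is at most $1\wedge ke^{-t/2}/\mathbb P(A)$. Integrate over $t$. □

Let $W_\lambda$ be the total width of the edges of slope at least $\lambda$. If $0\in T$, these edges end at a point $z_f$ with $|f|=W_\lambda$ and $\lambda|f|\le\langle\xi,f\rangle$. Applying Lemma 2 to the vectors $f/\|f\|$ gives

$$\mathbb EW_\lambda\le2D/\lambda^2.\tag{3}$$

The next lemma rounds the class at a given scale. It uses the sampling idea in Haussler's packing bound [9].

**Lemma 3.** *For every $Q\ge1$ there is a random map $\pi:T\to\{0,1\}^n$, independent of $\xi$, such that $\mathbb P(\pi f=\pi f')\ge1/2$ whenever $|f-f'|\le Q$, and such that for every $\lambda$,*

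$$\mathbb E\langle\xi,f_\lambda-\pi f_\lambda\rangle\le2\sqrt{VDQ}.$$

*Proof.* For each set $A$ of coordinates, join two elements of the restriction $T|_A$ if they differ in exactly one coordinate. By [10], this graph can be oriented with all out-degrees at most $V$. Fix such orientations.

Let $S$ contain each coordinate independently with probability $p=1/(2Q)$. For $i\in S$ put $(\pi f)_i=f_i$. For $i\notin S$, the vector $f|_S$ has one or two extensions in $T|_{S\cup\{i\}}$. Let $(\pi f)_i$ be the $i$th coordinate of the unique extension, or of the head of the arc joining the two.

Then $\pi f$ depends on $f$ only through $f|_S$. The set $S$ misses any given set of at most $Q$ coordinates with probability at least $1/2$, which proves the first claim.

If $(\pi f)_i\ne f_i$, then $i\notin S$ and an arc in direction $i$ leaves $f|_{S\cup\{i\}}$. Hence, for each fixed $f$,

$$\mathbb E\|f-\pi f\|^2\le\frac{1-p}p\sum_A\mathbb P(S=A)\,\mathrm{outdeg}(f|_A)\le2VQ.$$

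The second claim follows from the Cauchy–Schwarz inequality and Lemma 2, applied conditionally on $\pi$ to the normalized nonzero vectors $f-\pi f$. □

Finally, we need a reverse triangle inequality for the normals of a large cone. We use the following result of Talagrand [18] for signs and Maurey [13] for Gaussian vectors: for every closed convex set $K$,

$$\mathbb E\exp\big(\mathrm{dist}(\xi,K)^2/8\big)\le1/\mathbb P(\xi\in K).$$

**Lemma 4.** *Let $w$ be a random vector taking finitely many values, all in $[0,\infty)^n\setminus\{0\}$. Let $K$ be the set of $x$ such that $\langle x,w\rangle\ge0$ for every value of $w$. Then*

$$\mathbb E\|w\|\le4\sqrt{\log(1/\mathbb P(\xi\in K))}\ \|\mathbb Ew\|.$$

*Proof.* Put $\bar w=\mathbb Ew$. For every $z$, the Cauchy–Schwarz inequality gives

$$\mathbb E_w\frac{\langle z,w\rangle^2}{\langle w,\bar w\rangle}\le\mathbb E_w\sum_{i:\bar w_i>0}\frac{w_iz_i^2}{\bar w_i}\le\|z\|^2.$$

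If $y\in K$, then $\langle x,w\rangle_-\le|\langle x-y,w\rangle|$. Therefore $\mathbb E_w[\langle x,w\rangle_-^2/\langle w,\bar w\rangle]\le\mathrm{dist}(x,K)^2$. Averaging over $x=\xi$ and using Jensen's inequality,

$$\frac12\mathbb E_w\frac{\|w\|^2}{\langle w,\bar w\rangle}\le8\log\frac1{\mathbb P(\xi\in K)}.$$

Since $\mathbb E\langle w,\bar w\rangle=\|\bar w\|^2$, the left side is at least $(\mathbb E\|w\|)^2/(2\|\bar w\|^2)$. □

## 5 Gaussian Multipliers

### 5.1 Counting Edges

**Theorem 1.** *For every $T$, $\mathbb EM_g\le CVL^2$. If $0\in T$, then $\mathbb EM_g\le CVL^{5/3}$.*

The proof starts from an integration by parts, similar to the one that counts the pieces of an isotonic regression [14]. For $\lambda\ge0$, let $K_f$ be the polyhedron of multiplier vectors for which $f$ has the largest value at $\lambda$. It has nonempty interior. Put $p_f=\mathbb P(g\in K_f)$ and $\bar g_f=\mathbb E[g\mid g\in K_f]$. By Lemma 2, $\|\bar g_f\|^2\le2\log(e/p_f)$. For $f\ne f'$ define

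$$\rho_\lambda(f,f')=\frac1{\|f-f'\|}\int_{K_f\cap K_{f'}}\varphi_n,$$

where $\varphi_n$ is the Gaussian density and the integral is with respect to $(n-1)$-dimensional measure.

No three points of $\{0,1\}^n$ are collinear, so each facet of $K_f$ corresponds to a single $f'$. Its inner normal is proportional to $f-f'$. As $\nabla\varphi_n(x)=-x\varphi_n(x)$, the divergence theorem gives

$$p_f\bar g_f=\sum_{f'\ne f}\rho_\lambda(f,f')(f-f').\tag{4}$$

If $z_f$ and $z_{f'}$ are the ends of an edge, then $g\in K_f\cap K_{f'}$ at $\lambda=\langle g,f-f'\rangle/(|f|-|f'|)$. Conditioning on this ratio shows that the expected number of edges with slope in an interval $I$ is at most $\int_Ib(\lambda)\,d\lambda$, where

$$b(\lambda)=\sum_{\{f,f'\}}\rho_\lambda(f,f')\,\big||f|-|f'|\big|.$$

To count only edges of prescribed widths, one restricts the sum accordingly. Taking the inner product of (4) with $f$ and summing over $f$, we obtain

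$$b(\lambda)\le\sum_{\{f,f'\}}\rho_\lambda(f,f')|f-f'|=\mathbb E\langle g,f_\lambda\rangle\le\sqrt{2Dn}.\tag{5}$$

*Proof (of Theorem 1).* By (5), the expected number of edges of slope at most $\sqrt{V/n}$ is at most $D$.

Consider first an arbitrary $T$. By (2) and (4), $\langle f-f',\bar g_f\rangle\ge0$. Since $\bar g_f\in K_f$, also $\langle f-f',\bar g_f\rangle\ge\lambda(|f|-|f'|)$. Hence

$$\lambda b(\lambda)\le\sum_f\sum_{f'\ne f}\rho_\lambda(f,f')\langle f-f',\bar g_f\rangle=\sum_fp_f\|\bar g_f\|^2\le2\log(eN).$$

The slopes between $\sqrt{V/n}$ and $\sqrt{n/V}$ thus contribute at most $2DL$. Each steeper edge rises by at least $\sqrt{n/V}$, and the total rise has mean at most $2\sqrt{2Dn}$. So the steeper edges contribute at most $2D$, and the first claim follows.

Now let $0\in T$, and take $\pi$ from Lemma 3. By (4),

$$\mathbb E\langle g,f_\lambda-\pi f_\lambda\rangle=\mathbb E_\pi\sum_f\sum_{f'\ne f}\rho_\lambda(f,f')\langle f-f',f-\pi f\rangle.$$

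Every term is nonnegative by (2). If $\pi f=\pi f'$, the two inner products belonging to $\{f,f'\}$ add up to $|f-f'|$. Consequently, for all $Q\ge1$,

$$\sum_{\{f,f'\}:\,|f-f'|\le Q}\rho_\lambda(f,f')|f-f'|\le4\sqrt{VDQ}.$$

Fix $q\ge1$ and apply this with $Q=2^jq$, $j\ge0$. The pairs with $\big||f|-|f'|\big|\le q$ contribute to $b(\lambda)$ at most

$$\sum_{j\ge0}2^{1-j}\cdot4\sqrt{VD2^jq}\le C\sqrt{VDq}.$$

The wider edges are counted by (3). The expected number of edges with slope in $(\lambda,2\lambda]$ is therefore at most

$$C\lambda\sqrt{VDq}+\frac{2D}{\lambda^2q}.\tag{6}$$

For $\lambda\le1$, the choice $q=L^{1/3}/\lambda^2$ makes this $CVL^{2/3}$. There are $O(L)$ dyadic ranges between $\sqrt{V/n}$ and $1$. By (3), slopes above $1$ contribute at most $2D$. □

### 5.2 Applications

The fixed point of the local averages, which is the complexity term in [1], also bounds the cost of its own computation.

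**Corollary 1.** *Let $0\in T$ and $\xi=g$. Let $\hat r>0$ satisfy $\mathbb EF(\hat r)/n=\hat r$, and put $d=1\vee n\hat r$. Then*

$$\mathbb EM_g\le2\int_0^\infty\mathbb Eh(\lambda)\,d\lambda\le Cd\log\frac{en}d.$$

*Proof.* For almost every $\lambda$ we have $\langle g,f_\lambda\rangle=h(\lambda)-\lambda h'(\lambda)$, and $h$ vanishes for large $\lambda$. The first inequality follows from (5) by integration by parts.

Note that $d\le n$. The variable $Y=\max_f\langle g,f\rangle/\sqrt{n\hat r\vee|f|}$ is a $1$-Lipschitz function of $g$ with mean $\sqrt{n\hat r}$, so $\mathbb EY^2\le2d$. The function $h(\lambda)$ is bounded by each of

$$Y\sqrt n,\qquad Y\sqrt d+\frac{Y^2}{4\lambda},\qquad\sum_i(g_i-\lambda)_+.$$

Integrate the first bound over $\lambda\le\sqrt{d/n}$, the third over $\lambda\ge\sqrt{2\log(en/d)}$, and the second in between. □

If the empirical error is replaced by a second random direction, the exponent drops to $1$.

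**Theorem 2.** *Let $g,g'$ be independent standard Gaussian vectors. For every set $T\subset\{0,1\}^n$ with $N\ge2$ elements, the expected number of extreme points of*

$$\mathrm{conv}\{(\langle g,f\rangle,\langle g',f\rangle):f\in T\}$$

*is at most $15\log(eN)$.*

The order is optimal, since the projection of $\{0,1\}^k$ has $2k$ extreme points.

*Proof.* We count sides, a segment having two. Given $f\ne f'$, let $\theta\in\mathbb R^2$ be one of the two unit vectors orthogonal to the image of $f-f'$. It depends only on the components of $g$ and $g'$ along $f-f'$. Thus $\theta_1g+\theta_2g'$ is a standard Gaussian vector in $(f-f')^\perp$.

Take $\lambda=0$. The pair spans a side with outer normal $\theta$ only if this vector lies in $K_f\cap K_{f'}$. This has probability $\sqrt{2\pi}\,\rho_0(f,f')\|f-f'\|$.

Fix $f$. After reflecting some coordinates, all the vectors $f-f'$ are nonnegative. Apply Lemma 4 to these vectors, with probabilities proportional to $\rho_0(f,f')$. By (4),

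$$\sum_{f'\ne f}\rho_0(f,f')\|f-f'\|\le4\sqrt{\log(1/p_f)}\ p_f\|\bar g_f\|\le4\sqrt2\,p_f\log(e/p_f).$$

Summing over $f$ and multiplying by $\sqrt{2\pi}$ gives at most $8\sqrt\pi\log(eN)$. □

## 6 Rademacher Multipliers

**Theorem 3.** *If $0\in T$, then $\mathbb EM_\sigma\le C(VL)^{5/3}$.*

A sign cannot be perturbed infinitesimally, so the discrete form of the argument above cannot resolve vertices that are almost collinear. We first show that distant competitors rarely come close to the maximum. We then show that the almost collinear vertices account for at most about half of the count.

### 6.1 Near Ties

Say that $\sigma_i$ *favours* $f$ if $\sigma_i=2f_i-1$. Reversing such a sign raises by $2$, relative to $f$, the value of every $f'$ with $f'_i\ne f_i$. The other relative values do not change. Conversely, if $f=f_\lambda$ and a sign is changed so as to favour $f$, then still $f=f_\lambda$.

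The following is an isolation lemma in the spirit of [15], for signs and VC classes.

**Lemma 5.** *Let $0<\lambda\le1/2$ and $Q\ge1$. The probability that some $f$ with $|f-f_\lambda|\ge Q$ has value larger than $h(\lambda)-2$ is at most $C\sqrt{VD/Q}$.*

*Proof.* Call $f\ne f_\lambda$ a *rival* if it would be preferred to $f_\lambda$ after adding $2$ to its value, ties being broken by the fixed ordering. Let $d$ be the largest $\ell_1$ distance from $f_\lambda$ to a rival, with $d=0$ if there is none.

A rival $f$ at distance $d$ satisfies $\langle\sigma,f_\lambda-f\rangle\ge-\lambda d\ge-d/2$. So at least $d/4$ of the coordinates where they differ have signs favouring $f_\lambda$. Reversing any one of these signs replaces $f_\lambda$ by a rival, and hence moves it by a distance in $[1,d]$.

Let $f^{i+}$ and $f^{i-}$ be the maximizers obtained by setting $\sigma_i=1$ and $\sigma_i=-1$. If they differ, their $i$th coordinates are $1$ and $0$ respectively. With $\pi$ as in Lemma 3,

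$$\mathbb E\,\sigma_i(f_\lambda-\pi f_\lambda)_i=\tfrac12\mathbb E\big[(f^{i+}-\pi f^{i+})_i-(f^{i-}-\pi f^{i-})_i\big].$$

The bracket is nonnegative. It equals $1$ when $f^{i+}\ne f^{i-}$ and $\pi f^{i+}=\pi f^{i-}$. Summing over $i$,

$$2\sqrt{VDQ}\ge\frac14\sum_i\mathbb P\big(1\le|f^{i+}-f^{i-}|\le Q\big)\ge\frac1{16}\mathbb E\big[d\,\mathbf 1_{d\le Q}\big].$$

Applying this to $2Q,4Q,\dots$ and summing gives $\mathbb P(d\ge Q)\le C\sqrt{VD/Q}$. □

### 6.2 Flat Vertices

For the rest of this section, $Q=(150D)^2$. A vertex is *flat* if it lies at height at most $1$ above some chord $[z_{f^-},z_{f^+}]$ whose ends are at horizontal distance at least $Q$ to its left and to its right.

The next lemma is related to the Littlewood–Offord theorem for polytopes of [16]. Here the estimate must be relative to the probability of the polytope, which may be very small.

**Lemma 6.** *The expected number of flat vertices is at most $1+\frac12(\mathbb EM_\sigma+1)$.*

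*Proof.* For $f\in T$, let $A$ be the event that $f=f_\lambda$ on some open interval of positive $\lambda$. Let $B\subset A$ be the event that, in addition, $z_f$ is flat. The probabilities $\mathbb P(A)$ sum over $f$ to $\mathbb EM_\sigma+1$. It is thus enough to derive a contradiction from

$$\mathbb P(A)\ge1/N,\qquad\mathbb P(B)\ge\mathbb P(A)/2.$$

Put $s_i=\sigma_i(2f_i-1)$. The event $A$ is increasing in $s$. For a pair with $|f^-|+Q\le|f|\le|f^+|-Q$, the height of $z_f$ above the chord is $\langle s,w\rangle$, where

$$w_i=\alpha|f_i-f_i^-|+(1-\alpha)|f_i-f_i^+|,\qquad\alpha=\frac{|f^+|-|f|}{|f^+|-|f^-|}.$$

Let $\mathcal W$ be the set of these vectors. It has at most $N^2$ elements, each satisfying $0\le w_i\le1$ and $\|w\|\ge\sqrt Q/2$. On $A$, all the heights are nonnegative. Let $w(s)\in\mathcal W$ minimize the height, and define

$$G(s)=\mathbf 1_A\cdot\big(1+(1\wedge\langle s,w(s)\rangle)\big).$$

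This is a nondecreasing function of $s$. On $B$, changing $s_i$ from $1$ to $-1$ lowers $G$ by at least $w_i(s)$. Indeed, either we leave $A$, or the smallest height drops by at least $2w_i(s)$. Therefore

$$\mathbb E[s_iG]\ge\tfrac12\mathbb E\big[\mathbf 1_B\,w_i(s)(1+s_i)\big].$$

Let $\bar w=\mathbb E[w(s)\mid B]$ and $u=\bar w/\|\bar w\|$. Multiply the last inequality by $2u_i\ge0$ and sum over $i$. Each vector $(w_iu_i)_i$ has norm at most $1$, and $0\le G\le2\cdot\mathbf 1_A$. So Lemma 2 gives

$$\mathbb P(B)\|\bar w\|\le2\mathbb E[G\langle s,u\rangle]-\mathbb E\Big[\mathbf 1_B\sum_is_iw_i(s)u_i\Big]\le\mathbb P(A)\big(4\sqrt{2D}+\sqrt{6D}\big).$$

Thus $\|\bar w\|\le18\sqrt D$. Now apply Lemma 4 to the law of $w(s)$ given $B$. The corresponding cone contains $A$, so $\sqrt Q/2\le4\sqrt D\cdot18\sqrt D=72D$. This contradicts the choice of $Q$. □

### 6.3 Counting the Remaining Vertices

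We need one more preliminary result, a form of Jarník's bound [11].

**Lemma 7.** *A family of segments with integer endpoints, distinct slopes in $(0,2\lambda]$ and total width at most $W$ has at most $3(\lambda W^2)^{1/3}$ members.*

*Proof.* At most $2\lambda x^2$ of them have width at most $x$, and at most $W/x$ are wider. Take $x=(W/\lambda)^{1/3}$. □

*Proof (of Theorem 3).* By Lemma 6, it suffices to count the vertices that are not flat. All edges have slopes in $[1/n,1]$. For dyadic $\lambda\in[1/(2n),1/2]$, let $\Gamma_\lambda$ be the chain of edges with slopes in $(\lambda,2\lambda]$.

By Lemma 7, (3) and Jensen's inequality, $\Gamma_\lambda$ has at most $CD^{2/3}/\lambda$ edges on average. The chains with $\lambda\ge1/(4D)$ therefore contribute at most $CD^{5/3}$.

Fix $\lambda<1/(4D)$. Cut the horizontal axis into cells of length $Q$. In each cell containing a non-flat vertex of $\Gamma_\lambda$, mark one such vertex. Let $m$ be the number of marked vertices. We claim that

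$$\mathbb Em\le C(VL^{2/3}+\lambda Q).\tag{7}$$

At most four marked vertices are at horizontal distance less than $Q$ from an end of $\Gamma_\lambda$. Let $v$ be any other. Let $v^-$ and $v^+$ be the nearest vertices to its left and right at horizontal distance at least $Q$. Denote these distances by $q^-$ and $q^+$, and put $q=q^-\wedge q^+$.

Let $\mu^-$ be the slope of the edge leaving $v^-$ to the right, and $\mu^+$ the slope of the edge arriving at $v^+$. Put $J_v=(\mu^+,\mu^-)\subset(\lambda,2\lambda]$. For $\mu\in J_v$, the maximizer at $\mu$ is at horizontal distance less than $Q$ from $v$. Hence no point belongs to more than three intervals $J_v$.

The height of $v$ above $[v^-,v^+]$ is at most

$$\frac{q^-q^+}{q^-+q^+}(\mu^--\mu^+)\le q(\mu^--\mu^+).$$

As $v$ is not flat, $J_v$ has length greater than $1/q$. In particular, at most $6\lambda Q$ marked vertices have $q<2Q$.

For $x\ge2Q$, let $m_x$ be the number of marked vertices with $x\le q<2x$. We bound $m_x$ in two ways, describing the case $q=q^+$. The other case is symmetric.

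First, the edge arriving at $v^+$ has width at least $x/2$, and one of its ends is at distance less than $Q$ from $v$. An edge arises in this way from at most six marked vertices. So $m_x\le12W_\lambda/x$.

Second, let $\mu\in(\mu^+,\mu^++1/q)\subset J_v$. The horizontal distance from the maximizer at $\mu$ to $v^+$ is between $q/2$ and $2q$, and $\Psi$ has slope at least $\mu^+$ along the way. The value of $v^+$ at $\mu$ therefore exceeds $h(\mu)-2$. So the event of Lemma 5, with distance $x/2$, holds for a set of $\mu\in(\lambda,2\lambda]$ of measure at least $m_x/(6x)$.

By (3), Lemma 5 and Fubini's theorem,

$$\mathbb Em_x\le C\min\Big(\frac D{\lambda^2x},\ \lambda\sqrt{VDx}\Big).$$

The sum over $x=2Q,4Q,\dots$ is at most $CVL^{2/3}$, which proves (7). In particular, $\mathbb Em\le CD$.

Apply Lemma 7 to the edges of $\Gamma_\lambda$ that lie within a single marked cell. It shows that $\Gamma_\lambda$ has at most $m+3(\lambda m^2Q^2)^{1/3}$ non-flat vertices. The mean of this quantity is at most

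$$C\big(VL^{2/3}+\lambda D^2+\lambda^{1/3}D^2\big).$$

Summing over dyadic $\lambda<1/(4D)$ gives $C(VL^{2/3}\log(en)+D^{5/3})$. Since $\log(en)=L+\log V\le CV^{2/3}L$, the theorem follows. □

## 7 Lower Bounds

**Theorem 4.** *For all $1\le V\le n$ there are sets $T_A,T_B\subset\{0,1\}^n$ of VC dimension at most $V$, with $0\in T_A$, such that*

$$\mathbb EM_g(T_A)\ge cVL^{5/3},\qquad\mathbb EM_g(T_B)\ge cVL^2.$$

*The same bounds hold for $M_\sigma$ when $V\le n^c$.*

For $V=1$ the sets consist of paths in a tree. The weighted tree is a version, with several types of branches, of Derrida's generalized random energy model [6]. Each level of the best path locates $\lambda$ more precisely than the level before. Every branch is repeated many times, so that the weight of its best copy is nearly deterministic.

### 7.1 One Level

Write $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$.

**Lemma 8.** *Let $u\ge1$ and $\nu=\lceil1/\mathbb P(g_1>u)\rceil$. Put $X_i=u(g_i-u)$ for independent standard Gaussian variables $g_1,\dots,g_\nu$, and let $i^*$ be the index of the largest $X_i$. Let $\Delta_i\ge0$ be i.i.d., independent of the $X_i$, with $\|\Delta_i\|_{\psi_1}\le\varepsilon\le1$. Then:*

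*(a) Both $\max_i(X_i+\Delta_i)$ and $X_{i^*}-\Delta_{i^*}$ have $\psi_1$ norm at most $C$.*

*(b) With probability at least $1-C\varepsilon$, $X_{i^*}-\Delta_{i^*}\ge X_i+\Delta_i$ for all $i\ne i^*$.*

*Proof.* By Mills' ratio, $\nu$ times the density of $X_i$ is within absolute constant factors of $\exp(-x-x^2/(2u^2))$. In particular it is at most $Ce^{-x}$.

Let $X'=\max_{i<\nu}X_i$. For $1\le x\le u^2$, the density estimate gives $\mathbb P(X'<-x)\le\exp(-ce^{x/2})$. Also, since $\nu\ge e^{u^2/2}$,

$$\mathbb E\big[e^{-X'}\mathbf 1_{X'<-u^2}\big]\le2^{2-\nu}\,\mathbb Ee^{-X_1}=2^{2-\nu}e^{3u^2/2}\le C.$$

Hence $\mathbb Ee^{-X'}\le C$, and so $\mathbb Ee^{-(X_{i^*}-\Delta_{i^*})}\le C$. A union bound gives $\mathbb P(\max_i(X_i+\Delta_i)>x)\le Ce^{-x}$. The second variable in (a) is at most the first, so (a) follows.

Let $\Delta'$ be the variable $\Delta_i$ at the index attaining $X'$. The probability that (b) fails is at most

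$$\nu\,\mathbb P(X'-\Delta'-\Delta_\nu\le X_\nu\le X')\le C\,\mathbb Ee^{-X'}\ \mathbb E\big[e^{\Delta'+\Delta_\nu}-1\big]\le C(4^\varepsilon-1).\qquad\square$$

### 7.2 One Range of Slopes

We shall choose a large absolute constant $K$, and then a small one $\eta\in(0,1)$. Let $m$ be a large power of two. Choose powers of two $1=m_0<m_1<\dots<m_J=m$ with

$$K\le m_1\le K^2,\qquad m_j^{5/4}\le m_{j+1}\le m_j^{3/2}\quad(1\le j<J).$$

This can be done from the top down, by taking $\log_2m_j=\lceil\frac23\log_2m_{j+1}\rceil$. For large $K$ we have $2^j\le(\log m_j)^4$ when $j\ge1$, and $2^jm_{j+1}\le m$ when $j<J-1$.

The two sets use the following parameters, for $0\le j<J$. In both cases $H_j=2^{-j}H$ for $j<J-1$, and $H_{J-1}=H$.

| | $q$ | $H$ | $Q_j$ |
|---|---|---|---|
| Case A | $\lceil\sqrt m/\eta\rceil$ | $qm$ | $qm_{j+1}$ |
| Case B | $\lceil m/\eta\rceil$ | $q$ | $(qm_{j+1})^2/H_j$ |

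Put $\omega=qm$, $\kappa=q/(2m)$, $k_0=\sum_jQ_j$ and $\tau_j=\sqrt{Q_j/H_j}$. The $Q_j$ are integers, $H_j\ge1$ and $\sum_jH_j\le3H$. Substitution shows that in both cases

$$qm_{j+1}\le Q_j\wedge\sqrt{Q_jH_j},\qquad\omega\le\sum_j\sqrt{Q_jH_j}\le\tfrac52\omega,\tag{8}$$

$$\frac{\tau_j}\kappa\le2^{j+1}\eta\,m_{j+1},\qquad\frac{\tau_{j-1}}{\tau_j}\le2^jm_j^{-1/8}\ \ (j\ge1),\qquad\tau_{J-1}=\frac\omega H.\tag{9}$$

Moreover, $\omega\le k_0\le2\omega$ in Case A, and $\omega\le k_0\le2\omega^2/H$ in Case B.

A *type* is a number $a\in\{0,\dots,m-1\}$. Define $\phi(a)=2qa-\kappa a^2$ and $\lambda_a=2-a/m\in[1,2]$. Then

$$\phi(b)-\phi(a)-\lambda_aq(b-a)=-\kappa(b-a)^2.\tag{10}$$

Divide the types into consecutive *blocks of level $j$*, each of size $m_j$. Let $I$ be a block of level $j<J$, and $I'$ the block of level $j+1$ containing it. Put

$$\ell_I=Q_j+q(\min I-\min I'),\qquad\theta_I=12\sqrt{Q_jH_j}+\phi(\min I)-\phi(\min I').$$

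By (8), $Q_j\le\ell_I\le2Q_j$, and $u_I=\theta_I/\sqrt{\ell_I}$ lies between $8\sqrt{H_j}$ and $14\sqrt{H_j}$. Let $\nu_I=\lceil1/\mathbb P(g_1>u_I)\rceil\le e^{CH_j}$.

We define rooted trees $\mathcal T_I$ recursively. If $I=\{a\}$, the tree is a single leaf of type $a$. To form $\mathcal T_{I'}$, take a new root and, for each block $I\subset I'$ of the next lower level, join it to $\nu_I$ copies of $\mathcal T_I$ by branches of length $\ell_I$.

The tree $\mathcal T$ of level $J$ has at most $e^{CH}$ branches. A path from its root to a leaf of type $a$ has length $k_0+qa$. Along this path the numbers $\theta_I$ add up to

$$12\sum_j\sqrt{Q_jH_j}+\phi(a)\in[12\omega,32\omega].\tag{11}$$

Give each branch an independent centred Gaussian weight with variance equal to its length. Let $Z_a$ be the largest weight of a path from the root to a leaf of type $a$. Call $a$ *good* if

$$Z_b-\lambda_aqb\le Z_a-\lambda_aqa-\kappa/2\qquad\text{for all }b\ne a.$$

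**Lemma 9.** *For suitable $K$ and $\eta$, the expected number of good types is at least $3m/4$. With probability at least $1-2e^{-cH/\log m}$, all the $Z_a$ lie in $[11\omega,33\omega]$.*

*Proof.* For $a\in I$, let $Y_I(a)$ be the largest weight of a path of type $a$ in $\mathcal T_I$, minus the sum of the $\theta$'s along such a path. Put $\Delta_I=\max_{a\in I}|Y_I(a)|$, which is zero at level $0$. If $I$ has level $j$ and $a\in I$, then

$$Y_{I'}(a)=\max_{i\le\nu_I}\big(t_IX_i+Y_I^{(i)}(a)\big),\qquad t_I=\sqrt{\ell_I}/u_I\in[c\tau_j,C\tau_j].$$

Here the $X_i$ are as in Lemma 8 with $u=u_I$, and the $Y_I^{(i)}$ are independent copies of $Y_I$. We apply Lemma 8 with $\Delta_i=\Delta_I^{(i)}/t_I$.

We first show by induction on $j$ that

$$\|\Delta_{I'}\|_{\psi_1}\le C_1\tau_j\log m_{j+1},\tag{12}$$

with $C_1$ independent of $K$ and $\eta$. For $j=0$, Lemma 8 applies with $\varepsilon_0=0$. For $j\ge1$, the induction hypothesis and (9) show that it applies with

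$$\varepsilon_j=CC_1(\log m_j)^5m_j^{-1/8},$$

which is at most $1$ if $K$ is large. All the numbers $Y_{I'}(a)/t_I$, $a\in I$, lie between the two variables in part (a). So $\max_{a\in I}|Y_{I'}(a)|$ has $\psi_1$ norm at most $C\tau_j$, with $C$ independent of $C_1$. Taking the maximum over at most $m_{j+1}$ blocks $I\subset I'$ costs a factor $C\log m_{j+1}$. This proves (12). At the top level, together with (9) and (11), it gives the second assertion.

Say that $a$ *wins in $I$* if $Y_I(b)-Y_I(a)\le\kappa(b-a)^2/2$ for all $b\in I$. By (10) and (11), a type that wins at level $J$ is good. A type $a\in I$ wins in $I'$ if the following three conditions hold:

1. The event in Lemma 8(b) occurs.
2. The type $a$ wins in the copy of $\mathcal T_I$ with index $i^*$.
3. $4\Delta_{I'}\le\kappa\,\mathrm{dist}(a,\mathbb Z\setminus I)^2$.

Indeed, the first two handle $b\in I$, and the third handles $b\in I'\setminus I$. The copy with index $i^*$ has the same law as any fixed copy. The third condition fails for at most $4\sqrt{\Delta_{I'}/\kappa}$ types in $I$.

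Let $\delta_j$ be the largest expected fraction of types that do not win in a block of level $j$. Then $\delta_0=0$, and by (9) and (12),

$$\delta_{j+1}\le\delta_j+C\varepsilon_j+\frac C{m_j}\sqrt{\eta\,2^jm_{j+1}\log m_{j+1}}.$$

For $j\ge1$ the increment is at most $C(\log m_j)^5m_j^{-1/8}$. Choose $K$ so that these increments sum to at most $1/8$. Then choose $\eta$ so that the increment for $j=0$ is at most $1/8$. It follows that $\delta_J\le1/4$. □

### 7.3 All Ranges of Slopes

*Proof (of Theorem 4).* We begin with $V=1$ and $n$ large. Let $S=\lceil C_2H\rceil$, where $C_2$ is a large absolute constant. For $S\le s<2S$, take a copy of $\mathcal T$ with all lengths multiplied by $40^{2s}$.

In Case A, identify the roots of the copies. In Case B, start from a new root with a path, called the *spine*, of length $40^{4S}(k_0-\omega)$. Attach copy $s$ at distance $40^{2s}(k_0-\omega)$ from the far end of the spine.

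Replace each branch of length $\ell$ by $\ell$ coordinates. Let $T$ consist of the indicators of the paths from the root to the leaves of the copies, together with $0$ in Case A. For any two coordinates, either every path through one passes through the other, or no path contains both. So $T$ has VC dimension $1$.

In Case B, subtract the length and weight of the whole spine from every point $z_f$. This translation does not change $M$. In both cases, the best path of type $a$ in copy $s$ now gives the point

$$\big(40^{2s}(k+qa),\ 40^s(Z_a^s+\zeta_s)\big),\qquad k+qa\in[\omega,3\omega],$$

where $Z^s$ is a copy of $Z$. In Case A, $k=k_0$ and $\zeta_s=0$. In Case B, $k=\omega$ and $\zeta_s$ is centred Gaussian with variance at most $2\omega^2/H$. Distinct pairs $(s,a)$ have distinct abscissas.

By Lemma 9 and a union bound, all the numbers $Z_a^s+\zeta_s$ lie in $[10\omega,34\omega]$ with probability tending to $1$ as $m\to\infty$. On this event consider $\lambda=40^{-s}\lambda_a$. The point $(s,a)$ has value at least $4\cdot40^s\omega$. Points of earlier copies have value at most $40^s\omega$, and points of later copies have negative value.

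If $a$ is good in copy $s$, this point therefore beats every point with another abscissa by at least $40^S\kappa/2$, and it is a vertex. Lemma 9 gives $\mathbb EM_g\ge Sm/2$ for large $m$.

To pass to signs, we use the $L_1$ Berry–Esseen theorem [8]. It states that a sum of $\ell$ signs can be coupled with an $N(0,\ell)$ variable so that their mean absolute difference is at most $C$. Do this independently on the at most $Se^{CH}$ branches. If $C_2$ is large, the total error is less than $40^S\kappa/4$ with probability tending to $1$. The same abscissas then carry vertices, so $\mathbb EM_\sigma\ge Sm/2$ as well.

The construction uses at most $e^{C_3H}$ coordinates. Take the largest power of two $m$ for which $e^{C_3H}\le n$, and pad with zero coordinates. Then $H$ and $S$ are of order $\log n$. Since $m$ is of order $H^{2/3}$ in Case A and of order $H$ in Case B, the result follows for $V=1$.

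For general $V$, take the product of $V$ such sets, each on $\lfloor n/V\rfloor$ coordinates. It has VC dimension at most $V$. Its function $h$ is a sum of $V$ independent convex functions, so its set of breakpoints is the union of theirs. For Gaussian multipliers these sets are almost surely disjoint.

For signs, any two elements of a factor differ in at least $40^{2S}$ coordinates. A given $\lambda$ is thus a breakpoint of that factor with probability at most $(Se^{CH})^240^{-S}\le e^{-H}$, if $C_2$ is large. When $V\le n^c$ we have $Ve^{-H}\le1/2$. By independence, each breakpoint of one factor is then shared with another factor with probability at most $1/2$, which costs only a factor of two.

Finally, when $n/V$ is bounded, use the cube $\{0,1\}^V$. It has $\mathbb EM_g=V/2$ and $\mathbb EM_\sigma\ge1/2$. The latter is enough, because $V\le n^c$ then forces $n$ to be bounded. □

In particular, the assumption $0\in T$ cannot be removed from Theorem 3. We do not know whether the factor $V^{5/3}$ in that theorem can be replaced by $V$.
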